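\documentclass[twocolumn,11pt]{IEEEtran}

\usepackage{amsmath,amstext,amssymb}
\usepackage{fullpage,latexsym}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{subclaim}[lemma]{Subclaim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}
\newenvironment{pf}{\par\textsc{Proof.}\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\diamondsuit$\end{ex}}

\begin{document}

\title{Exact Worst-Case Information Distance With and Without the Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information distance of a multiset of $n$ strings is the length of a shortest program that computes the multiset from each of its members. Suppose that each member separately needs at most $k$ bits. If $n$ is supplied to all programs, then the distance is known to be at most $k+\log n+O(1)$, and this is attained for infinitely many $n$ and $k$. For plain Kolmogorov complexity we determine the worst case, up to an additive constant, for every $n\geq2$, every $k$ above a constant, and every string supplied in place of $n$. It is the length of the $n2^k$th shortest program whose largest output is $k$. In particular the known bound fails if nothing is supplied: for large $s$ the worst case under $k+\log n\leq s$ is $s+\log s+O(1)$. For strings of a common length we also prove a bound that uses the conditional complexities of all members instead of the largest one, and show that it is attained infinitely often.

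{\em Index Terms}---
Information distance, multiset, Kolmogorov complexity, side information, on-line coloring.
\end{abstract}

\section{Introduction}

A collection of objects is homogeneous if one short program recovers the whole collection from any one of them. The length of a shortest such program is the information distance of the collection. It is at least the number of bits needed by the worst member alone, and the basic question is how much more it costs to use the same program for all members. The known answer with constant precision assumes that the program is told how many objects there are. We answer the question without that assumption. For background on Kolmogorov complexity see \cite{LV08}.

Strings are finite and binary, and are identified with the natural numbers ${\cal N}$. We write $|x|$ for the length of $x$, $\epsilon$ for the empty string, and $\langle\cdot,\cdot\rangle$ for a computable pairing bijection. The letters $X,Y$ denote finite multisets of strings, encoded as strings in a fixed effective way. Their cardinality $|X|$ counts repetitions and is at least 2. Logarithms have base 2.

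We fix a plain optimal universal machine $U$ of the usual kind: for every partial computable function $F$ there is a string $r$ such that $U(rp,y)=F(p,y)$ for all $p,y$, one side being defined exactly when the other is. Thus programs for any such $F$ become programs for $U$ at the cost of $O(1)$ bits. By $C(X|x,z)$ we denote the least length of a program $p$ with $U(p,\langle x,z\rangle)=X$. The string $z$ is {\em side information} available to all programs. Given $z$, a program $p$ {\em serves} $X$ if $U(p,\langle x,z\rangle)=X$ for every $x\in X$. Put
\begin{align*}
ID(X|z)&=\min\{|p|: p\mbox{ serves }X\},\\
E(X|z)&=\max_{x\in X}C(X|x,z).
\end{align*}
Unless stated otherwise, constants depend only on $U$ and the encodings. In particular they do not depend on $z$.

\subsection{Related Work}

Bennett, G\'acs, Li, Vit\'anyi and Zurek \cite{BGLVZ98} defined information distance for pairs and characterized it with logarithmic precision by a greedy coloring argument. Larger collections were treated with logarithmic precision in \cite{Li08,Vi11}. A related result is Muchnik's theorem \cite{Mu02} on one code that works for several conditions.

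The closest work is that of Vit\'anyi \cite{Vi17}. His Theorem 2.1 concerns $z=n=|X|$. It states that $E(X|n)\leq k$ implies
\begin{equation}\label{eq.old}
ID(X|n)\leq k+\log n+O(1),
\end{equation}
and that this is attained for infinitely many $n$ and $k$. The examples come from projective planes, with $n-2$ a prime power and $k\geq2\log n+O(1)$. For unknown cardinality, \cite[Corollary 2.8]{Vi17} adds a self-delimiting description of $n$ to the upper bound and leaves the lower bound unchanged. Bauwens \cite{Ba20} states the resulting characterization as $ID(X|\epsilon)=E(X|\epsilon)+O(\log n)$, with an error term that is optimal up to a constant factor. He proves its analogue for prefix complexity for sets of $\ell$-bit strings whose largest conditional complexity is at least $(5n)^n\log\ell$. Here we consider plain complexity only.

We use several earlier ideas. Greedy labeling is from \cite{BGLVZ98,Vi11,Vi17}, and replicating intersecting sets by means of dummy points is from \cite{Vi17}. Waiting for colors and then attaching new edges to colored pieces is standard in on-line coloring \cite{BMN92}, and games of this kind were applied to information distance in \cite{Ba20}. Describing a number as the largest output of a program underlies the complexity $K_{\max}$ of Ferbus-Zanda and Grigorieff \cite{FG06}. In Section~\ref{sect.length} we use Irani's bound for First-Fit coloring \cite{Ir94}; see also \cite{Sm08}.

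\subsection{Results}

Say that a program $p$ has {\em peak $k$ given $z$} if $k$ is the largest of those numbers $U(p,\langle t,z\rangle)$, $t\in{\cal N}$, that are defined. Such a program approximates $k$ from below. For $n\geq1$ and $k\geq0$ define
\begin{align}\label{eq.lambda}
\Lambda(n,k|z)=\min\{m:\ &\mbox{at least $n2^k$ programs}\\
&\mbox{of length $\leq m$ have}\nonumber\\
&\mbox{peak $k$ given $z$}\}.\nonumber
\end{align}
Theorem~\ref{theo.main} shows that for every $z$, every $n\geq2$, and every $k$ above a constant,
\[
\max_{|X|=n,\ E(X|z)\leq k}ID(X|z)=\Lambda(n,k|z)+O(1).
\]
As in \cite{Vi17}, exactness refers to the worst case and not to each individual $X$. Taking $z=n$ gives the theorem of \cite{Vi17}, with its lower bound extended to all these $n$ and $k$.

For $z=\epsilon$ the answer is different. One can easily extend \eqref{eq.old} to this case by spending $O(\log\log n)$ more bits on a description of $\lceil\log n\rceil$. We show that an extra term is unavoidable, and determine it. For large $s$, the worst case under $E(X|\epsilon)+\log|X|\leq s$ is $s+\log s+O(1)$. A computable nondecreasing function of $\lceil\log n\rceil$, or of $k$, is a valid extra term exactly when it satisfies the Kraft inequality up to a constant factor.

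Finally, Theorem~\ref{theo.length} shows that if all members of $X$ have length $\ell\geq1$, then
\[
ID(X|z)\leq\log\sum_{x\in X}2^{C(X|x,z)}+\log\ell+O(1).
\]
This improves on \eqref{eq.old} when $n$ is much larger than $\ell$ and few members need close to $k$ bits. It is attained up to a constant for infinitely many $X$, both for $z=\epsilon$ and for $z=|X|$.

\section{The Exact Expression}\label{sect.main}

\begin{theorem}\label{theo.main}
There is a constant $c$ such that the following hold for every string $z$ and all integers $n\geq2$ and $k\geq0$.

(i) Every multiset $X$ with at most $n$ distinct members and $E(X|z)\leq k$ satisfies $ID(X|z)\leq\Lambda(n,k|z)+c$.

(ii) If $k\geq c$, then there is a set $X$ of $n$ distinct strings, of a common length at most $c(k+\log n)^2$, with $E(X|z)\leq k$ and $ID(X|z)\geq\Lambda(n,k|z)-c$.
\end{theorem}

\begin{pf}
We first collect some properties of $\Lambda$, and then prove the upper bound and the lower bound.

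\begin{claim}\label{claim.basic}
Let $n\geq1$ and $k\geq0$.

(a) $n2^k<2^{\Lambda(n,k|z)+1}$.

(b) $\Lambda(n,k|z)\leq s+\log s+O(1)$ for every positive integer $s\geq k+\log n$.

(c) $\Lambda(n',k+1|z)\leq\Lambda(n,k|z)+O(1)$ whenever $1\leq n'\leq2n$.

(d) $\Lambda(n,k|n)=k+\log n+O(1)$.
\end{claim}

\begin{pf}
(a) There are fewer than $2^{m+1}$ programs of length at most $m$.

(b) Let $F(p,y)$ be the binary value of $p$ modulo $|p|$. Put $m=s+\lceil\log s\rceil+2$, so that $k<m\leq4s$. At least $\lfloor2^m/m\rfloor\geq2^s$ strings $p$ of length $m$ give the constant output $k$.

(c) Let $F(bb'p,y)=U(p,y)+1$ for bits $b,b'$. Every program with peak $k$ yields four programs with peak $k+1$.

(d) Let $F(p,\langle t,n\rangle)=|p|-\lceil\log n\rceil$ whenever this is nonnegative. All strings of length $k+\lceil\log n\rceil$ give the output $k$. The other inequality is (a).
\end{pf}

\begin{claim}\label{claim.upper}
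Part (i) of the theorem holds.
\end{claim}

\begin{pf}
Fix $m$ and $z$. Run all programs of length at most $m$ on all inputs $\langle\cdot,z\rangle$ in dovetailed fashion. Let $T_t(j)$ be the number of these programs that have produced an output $\geq j$ by stage $t$. Then $T_t(j)<2^{m+1}$, and $T_t(j)$ is nondecreasing in $t$ and nonincreasing in $j$. For fixed $j$ and all large $t$, the difference $T_t(j)-T_t(j+1)$ is the number of these programs with peak $j$.

We label multisets with integers so that different multisets with a common member get different labels. Write $\nu(Y)$ for the number of distinct members of $Y$. At stage $t$ consider in turn the pairs $(Y,j)$ with $\langle Y,j\rangle\leq t$. Suppose that $Y$ has no label yet, that $E(Y|z)\leq j$ is verified within $t$ steps, and that
\begin{equation}\label{eq.room}
T_t(j)-T_t(j+1)\geq\nu(Y)2^j.
\end{equation}
Then give $Y$ the least integer $u$ with
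\begin{equation}\label{eq.interval}
2T_t(j+1)<u\leq2T_t(j)
\end{equation}
that is not the label of a multiset meeting $Y$. Call $j$ the {\em rank} of $Y$.

Such a $u$ exists. A multiset labeled at a stage $t'\leq t$ with rank $j'>j$ has a label at most $2T_{t'}(j')\leq2T_t(j+1)$, which is outside \eqref{eq.interval}. A multiset $Y'$ of rank at most $j$ that meets $Y$ has $C(Y'|y,z)\leq j$ for some $y\in Y$. There are fewer than $\nu(Y)2^{j+1}$ such $Y'$. By \eqref{eq.room}, at least $\nu(Y)2^{j+1}$ integers satisfy \eqref{eq.interval}.

Write each label with exactly $m+2$ bits. Let $F(u,\langle x,z\rangle)$ recover $m$ from the length of $u$, run the labeling, and output the multiset that contains $x$ and receives label $u$. There is at most one. Hence every labeled $Y$ has $ID(Y|z)\leq m+O(1)$.

Now let $X$ be as in (i) and take $m=\Lambda(n,k|z)$. The pair $(X,k)$ satisfies \eqref{eq.room} at all large stages. Therefore $X$ receives a label.
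\end{pf}

\begin{claim}\label{claim.lower}
Part (ii) of the theorem holds.
\end{claim}

\begin{pf}
We shall force sets of very different cardinalities to use mostly different programs. The building block is the following.

\begin{example}
Arrange $h^2$ strings in a square, and call the union of row $a$ and column $a$ a cross. Any two crosses meet, and no string lies in more than two crosses. Take $2^k$ copies of each cross and add a different new string to each copy. The resulting $h2^k$ sets need $h2^k$ different programs. Moreover, each column meets all of them. A later set that contains a column therefore cannot be served by any of these programs. Since there are only $h$ columns, a larger square will have to draw on several smaller ones, and these may have been served by different programs.
\end{example}

Fix $z$ and $m\geq1$, and let $P$ be the set of programs of length at most $m$. We use repeatedly that one program cannot serve two different sets with a common member. We describe an algorithm that builds sets of strings. A string is {\em fresh} if the algorithm has not used it before.

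{\em Batches.} A batch has an {\em order} $e\geq0$, a {\em level} $k\geq0$, and a {\em cardinality} $n\geq3h-1$, where $h=4^e$. It is made from an $h\times h$ array of fresh strings and from pairwise disjoint sets $A_1,\ldots,A_h$ of previously used strings, with $|A_a|<h$. For each index $a\in\{1,\ldots,h\}$ the batch contains $2^k$ sets. Each consists of row $a$, column $a$, the set $A_a$, and enough fresh strings of its own to bring its cardinality to $n$. We call these last strings {\em private}.

The first three parts contain at most $3h-2$ strings, so every set has a private string. Hence all sets ever built are different. Any two sets of a batch meet, and every column of the array meets every set of the batch.

{\em Rounds.} A round consists of some number $G\geq1$ of batches with the same order, level and cardinality. Its {\em weight} is $w=h2^k$, the number of sets in one batch. Once a round is built, the algorithm searches, in parallel with everything else, for programs in $P$ that serve its sets. The first program found for a set is the {\em label} of that set. The round is {\em complete} when all its sets have labels. This eventually happens if and only if all its sets $X$ have $ID(X|z)\leq m$.

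For a complete round, let the {\em frequency} $f(p)$ be the fraction of its batches in which $p$ is a label. The labels within a batch are distinct, so
\begin{equation}\label{eq.freq}
0\leq f(p)\leq1,\qquad\sum_{p\in P}f(p)=w.
\end{equation}

{\em Links.} The sets $A_a$ of a new round of order $e$ with $G$ batches are initially empty. They are filled by linking the round to zero or more complete rounds, whose orders are distinct and less than $e$.

A link to a round of order $e-d$ is made as follows. In each new batch, divide the $4^e$ indices into $4^d$ {\em clusters} of $4^{e-d}$ consecutive indices. Assign $2^d$ batches of the old round to each cluster, using $8^dG$ different old batches in all. If $a$ is the $i$th index of its cluster, put into $A_a$ the $i$th column of every batch assigned to that cluster.

This link adds $2^d4^{e-d}=h2^{-d}$ strings to each $A_a$. Different links have different $d\geq1$, so $|A_a|<h$ as required. The sets $A_a$ are pairwise disjoint throughout the new round. Consequently,
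\begin{equation}\label{eq.degree}
\begin{array}{c}
\mbox{a string lies in at most $2^{k+1}$ sets}\\
\mbox{of any one round of level $k$.}
\end{array}
\end{equation}

\begin{subclaim}\label{sub.link}
\rm
Consider a link from a new round of order $e$, with $G$ batches and weight $w'$, to a complete round of order $e-d$, with weight $w$ and frequency $f$. Suppose that some old batches are declared available, at least $8^dG$ in number and at least a fraction $1-2^{-d}$ of the old round. Then one can compute an assignment of available batches such that, if the new round becomes complete, its frequency $f'$ satisfies
\[
\sum_{p\in P}f(p)f'(p)\leq(3d+1)2^{-d}w'+2^{-d}w.
\]
\end{subclaim}

\begin{pf}
Given an assignment, call a new batch {\em open to $p$} if it has a cluster none of whose assigned batches has $p$ as a label. Let $\varphi(p)$ be the fraction of new batches open to $p$. If a new batch is not open to $p$, then each of its sets contains a column that meets an old set served by $p$, and so $p$ serves none of its sets. Hence $f'(p)\leq\varphi(p)$.

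Put $\theta=(3d+1)2^{-d}$ and $H=\{p\in P:f(p)>\theta\}$. Every $p\in H$ is a label in at least a fraction $\theta-2^{-d}=3d2^{-d}$ of the available batches. Choose the assignment uniformly at random. A fixed cluster then receives $2^d$ available batches sampled without replacement. For $p\in H$, the probability that none of them has the label $p$ is at most
\[
(1-3d2^{-d})^{2^d}\leq\exp(-3d)\leq8^{-d}.
\]
A batch has $4^d$ clusters, so the expectation of $\varphi(p)$ is at most $2^{-d}$. By \eqref{eq.freq}, some assignment satisfies
\[
\sum_{p\in H}f(p)\varphi(p)\leq2^{-d}w.
\]
This condition involves only the old labels, so such an assignment can be found by exhaustive search. The programs outside $H$ contribute at most $\theta\sum_pf'(p)=\theta w'$ to the sum in the subclaim.
\end{pf}

From now on every link is chosen in this way.

\begin{subclaim}\label{sub.weight}
\rm
Consider a sequence of complete rounds of strictly increasing orders, each linked to all its predecessors. Its total weight $W$ is less than $2^{m+6}$.
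\end{subclaim}

\begin{pf}
Let $w_i$ and $f_i$ be the weights and frequencies. By \eqref{eq.freq}, $\sum_pf_i(p)^2\leq w_i$. For a fixed round and a fixed $d$, at most one round of the sequence has order smaller by $d$, and at most one has order larger by $d$. Since $\sum_{d\geq1}(3d+1)2^{-d}=7$ and $\sum_{d\geq1}2^{-d}=1$, Subclaim~\ref{sub.link} gives
\[
\sum_{i<j}\sum_{p\in P}f_i(p)f_j(p)\leq8W.
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
W^2&=\Big(\sum_{p\in P}\sum_if_i(p)\Big)^2\\
&\leq|P|\sum_{p\in P}\Big(\sum_if_i(p)\Big)^2\leq17|P|W.
\end{align*}
Thus $W\leq17|P|<2^{m+6}$.
\end{pf}

{\em The construction.} The algorithm cannot know which rounds will become complete, so it tries all sequences in a finite range. A {\em type} is a pair $(n,k)$ with $n\geq2$, $k\geq1$ and $n2^k\leq4^m$. There are fewer than $4^m$ types. The order of a type is the largest $e$ with $3\cdot4^e-1\leq n$. Thus $0\leq e\leq m$ and
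\begin{equation}\label{eq.order}
4^e\leq n<12\cdot4^e.
\end{equation}
A {\em chain} is a sequence of types of strictly increasing orders.

Put $B=2^{3m+4}$. To each nonempty chain, with last type $(n,k)$ of order $e$, belongs a round of $B^{m-e}$ batches of order $e$, level $k$ and cardinality $n$. We say that its sets have type $(n,k)$. This round is built once the rounds of all proper nonempty initial segments of the chain are complete, and it is linked to those rounds. Rounds are built one at a time. A batch is available if it has never been assigned to a cluster. A chain is called complete if it is empty or its round is eventually built and completed.

We check the hypothesis of Subclaim~\ref{sub.link}. A chain ending in order $e$ has at most $4^{md}$ extensions ending in order $e+d$. Each takes $8^dB^{m-e-d}$ batches from its round. The fraction of that round requested by all extensions together is therefore at most
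\[
\sum_{d\geq1}\Big(\frac{8\cdot4^m}{B}\Big)^d=\sum_{d\geq1}2^{-(m+1)d}\leq2^{-m}.
\]
Since every link has $d\leq m$, enough batches are always available.

There are at most $4^{m(m+1)}$ chains. A round has at most $B^m$ batches, and a batch has at most $4^m$ sets of at most $4^m$ strings each. Altogether at most $2^{5m^2+10m}\leq2^{15m^2}$ strings are needed. We take as fresh strings those of length $15m^2$, in lexicographic order. The construction is now a deterministic algorithm with input $m,z$.

\begin{subclaim}\label{sub.describe}
\rm
There is an integer constant $c_0\geq3$ such that every built set $X$ of type $(n,k)$ has $E(X|z)\leq k+c_0$.
\end{subclaim}

\begin{pf}
From $x\in X$ we obtain $m$, and with $z$ we can run the construction. Since a batch is assigned at most once, $x$ occurs in at most two rounds. One bit tells whether $X$ is in the first or the second of these. By \eqref{eq.degree}, another $k+1$ bits single out $X$ among the sets of that round containing $x$.
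\end{pf}

\begin{subclaim}\label{sub.peak}
\rm
There is an integer constant $c_1\geq0$ with the following property. If $(n,k)$ is a type and every built set $X$ of this type has $ID(X|z)\leq m$, then $\Lambda(n,k+c_0|z)\leq m+c_1$.
\end{subclaim}

\begin{pf}
For $j\geq0$ define
\begin{equation}\label{eq.potential}
T(j)=\max\sum_i4^{e_i}(2^{k_i}-2^j).
\end{equation}
The maximum is over all complete chains, and $e_i$ is the order of the $i$th type $(n_i,k_i)$ of the chain. The empty chain shows that $T(j)\geq0$, and Subclaim~\ref{sub.weight} shows that $T(j)<2^{m+6}$. The function $T$ is nonincreasing. Since the complete chains can be enumerated, the relation $T(j)\geq u$ is computably enumerable, uniformly in $m$ and $z$.

Let $e$ be the order of $(n,k)$, and take a complete chain that attains $T(k)$. If it has no type of order at least $e$, append $(n,k)$ to it. The longer chain is complete by hypothesis. It also attains $T(k)$, because the new term of \eqref{eq.potential} vanishes for $j=k$. In either case we have a complete chain that attains $T(k)$ and has $\sum_i4^{e_i}\geq4^e$. Evaluating its sum at $j=k-1$ gives
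\begin{equation}\label{eq.step}
T(k-1)\geq T(k)+4^e2^{k-1}.
\end{equation}

Define $F(p,\langle t,z\rangle)$ as follows. Put $m=|p|-6$, let $u$ be the binary value of $p$, and run the construction for $m,z$. Output $t$ as soon as $T(t)\geq u$ is verified. If $T(k)<u\leq T(k-1)$, then the largest output over all $t$ is $k-1$. By \eqref{eq.step} there are at least $4^e2^{k-1}$ such strings $p$ of length $m+6$. Hence
\[
\Lambda(4^e,k-1|z)\leq m+O(1).
\]
By \eqref{eq.order} we have $n\leq2^{c_0+1}4^e$. Applying Claim~\ref{claim.basic}(c) $c_0+1$ times finishes the proof.
\end{pf}

We can now prove Claim~\ref{claim.lower}. Let $n\geq2$ and $k>c_0$, and put $\lambda=\Lambda(n,k|z)$. Recall that $n2^k<2^{\lambda+1}$.

If $\lambda\geq2c_1+3$, run the construction with $m=\lambda-c_1-1$. Then $2m\geq\lambda+1$, so $(n,k-c_0)$ is a type. Since $\lambda>m+c_1$, Subclaim~\ref{sub.peak} shows that some built set $X$ of this type has $ID(X|z)\geq m+1=\lambda-c_1$.

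If $\lambda<2c_1+3$, run the construction with $m=\lambda+1$, and let $X$ be any set built for the chain whose only type is $(n,k-c_0)$. Then $ID(X|z)\geq0>\lambda-2c_1-3$.

In both cases $|X|=n$, and $E(X|z)\leq k$ by Subclaim~\ref{sub.describe}. The members of $X$ have length $15m^2$, which is $O((k+\log n)^2)$ by Claim~\ref{claim.basic}(b).
\end{pf}

Claims~\ref{claim.upper} and \ref{claim.lower} prove the theorem.
\end{pf}

\begin{corollary}\label{cor.known}
For every $n\geq2$ and every $k\geq c$, the maximum of $ID(X|n)$ over all $X$ with $|X|=n$ and $E(X|n)\leq k$ is $k+\log n+O(1)$.
\end{corollary}

\begin{pf}
Take $z=n$ and use Claim~\ref{claim.basic}(d).
\end{pf}

In the next two corollaries the same $z$ is used for all cardinalities. The main case is $z=\epsilon$.

\begin{corollary}\label{cor.unknown}
For every $z$ and every integer $s$ above a constant, the maximum of $ID(X|z)$ over all $X$ with $E(X|z)+\log|X|\leq s$ is $s+\log s+O(1)$.
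\end{corollary}

\begin{pf}
The upper bound follows from Theorem~\ref{theo.main}(i) and Claim~\ref{claim.basic}(b). For the lower bound consider the integers $k$ with $c\leq k<s$. If $\Lambda(2^{s-k},k|z)\leq s+d$, then at least $2^s$ programs of length at most $s+d$ have peak $k$. A program has at most one peak, so this holds for fewer than $2^{d+1}$ values of $k$. For $d=\lfloor\log s\rfloor-2$ these are fewer than $s/2$ values. Apply Theorem~\ref{theo.main}(ii) to one of the remaining values, with $n=2^{s-k}$.
\end{pf}

\begin{corollary}\label{cor.kraft}
Fix $z$, and let $g:{\cal N}\to{\cal N}$ be computable and nondecreasing. Write $n=|X|$ and $k=E(X|z)$. Each of the bounds
\begin{align*}
ID(X|z)&\leq k+\log n+g(\lceil\log n\rceil)+O(1),\\
ID(X|z)&\leq k+\log n+g(k)+O(1)
\end{align*}
holds for all $X$, with a constant that may depend on $g$, if and only if $\sum_j2^{-g(j)}<\infty$.
\end{corollary}

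\begin{pf}
If the series converges, there is a computable prefix code in which $j$ has a code word of length $g(j)+O(1)$. Put $j=\lceil\log n\rceil$. The code word of $j$ followed by any $k+j$ bits determines $k$, and so does the code word of $k$ followed by any $k+j$ bits. Either choice gives at least $n2^k$ programs with peak $k$. Theorem~\ref{theo.main}(i) yields the two bounds.

Suppose that the first bound holds. By Theorem~\ref{theo.main}(ii) there is an integer $b$ such that $\Lambda(2^j,k|z)\leq k+j+g(j)+b$ for all $j\geq1$ and $k\geq c$. Fix $J$. For large $m$ the numbers $k_j=m-j-g(j)-b$, $1\leq j\leq J$, are distinct and at least $c$. At least $2^{j+k_j}$ programs of length at most $m$ have peak $k_j$. Hence $\sum_{j=1}^J2^{m-g(j)-b}<2^{m+1}$, that is, $\sum_{j=1}^J2^{-g(j)}<2^{b+1}$. As $J$ is arbitrary, the series converges.

If the second bound holds, monotonicity of $g$ gives $\Lambda(2^j,k|z)\leq k+j+g(k)+b$ in the same way. The same count applies to the peaks $k$ with $c\leq k\leq J$, taking $j=m-k-g(k)-b$.
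\end{pf}

For example, for large $n$ the quantity $\log n+\log\log n+\alpha\log\log\log n+O(1)$ is an upper bound on $ID(X|\epsilon)-E(X|\epsilon)$ for every fixed $\alpha>1$, but not for $\alpha=1$.

\begin{rem}
\rm
In \eqref{eq.lambda} one cannot replace programs with peak $k$ by programs that print $k$. Let $z=\epsilon$, let $s$ be large, and put $m=s+\lfloor\log s\rfloor-2$. Let $k$ be the least integer $\geq s/4$ for which fewer than $2^s$ programs $p$ of length at most $m$ have $U(p,\epsilon)=k$. Counting programs gives $k\leq3s/4+1$. For $n=2^{s-k}$ the modified expression exceeds $m$. However, $k$ can be approximated from below given $s$, and hence given any string of length $s$. So $\Lambda(n,k|\epsilon)\leq s+O(1)$, which is smaller by $\log s-O(1)$.
\end{rem}

\section{Strings of a Common Length}\label{sect.length}

The quantity $E(X|z)+\log|X|$ charges every member as much as the worst one. A finer quantity is
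\[
S(X|z)=\log\sum_x2^{C(X|x,z)},
\]
where the sum is over the distinct members of $X$. It lies between $E(X|z)$ and $E(X|z)+\log|X|$.

\begin{theorem}\label{theo.length}
Let $z$ be any string.

(i) Every multiset $X$ of strings of length $\ell\geq1$ satisfies $ID(X|z)\leq S(X|z)+\log\ell+O(1)$.

(ii) For every integer $s\geq6$ there is a set $X$ of strings of length $4s$ with $S(X|z)\leq s+O(1)$ and $ID(X|z)\geq s+\log s-O(1)$. In addition, either one of the following can be required: (a) $E(X|z)+\log|X|\leq s+O(1)$, or (b) $|X|=3\cdot2^s$.
\end{theorem}

\begin{pf}
(i) Fix $z$, $\ell$ and an integer $\sigma\geq0$, and put $D=2^{\sigma+1}$. Let ${\cal Y}$ consist of the multisets $Y$ of $\ell$-bit strings with $S(Y|z)\leq\sigma$. This family is computably enumerable given $z,\ell,\sigma$. Each string lies in fewer than $D$ of its members, so $|{\cal Y}|<2^\ell D$.

Join two members $Y\neq Y'$ of ${\cal Y}$ by an edge if they meet. For the analysis, choose a common member $y$ and direct the edge from $Y$ to $Y'$ if $C(Y'|y,z)\leq C(Y|y,z)$, breaking ties arbitrarily. The out-degree of $Y$ is at most $\sum_y2^{C(Y|y,z)+1}\leq D$. Hence any $N$ vertices span at most $DN$ edges.

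Enumerate ${\cal Y}$ and label each vertex with the least positive integer not used by an earlier neighbor. The following count is the First-Fit bound of \cite{Ir94,Sm08}, included for completeness. Let $N_i$ be the number of vertices with label greater than $2Di$. A vertex counted by $N_{i+1}$ has neighbors with each of the labels $2Di+1,\ldots,2D(i+1)$. This gives $2DN_{i+1}$ different edges among the vertices counted by $N_i$. So $N_{i+1}\leq N_i/2$, and $N_\ell<D$. The labels in use form an initial segment of the positive integers, so all are less than $2D\ell+D<4D\ell$.

Write the labels with exactly $\sigma+\lceil\log\ell\rceil+3$ bits. A member $x$ reveals $\ell$, and the length of the label then reveals $\sigma$. With $z$ we can run the labeling and find the unique multiset that contains $x$ and has this label. Taking $\sigma=\lceil S(X|z)\rceil$ proves (i).

(ii) We use the rounds of Claim~\ref{claim.lower} with $m=s+\lfloor\log s\rfloor-7$, but build only one sequence. Put $L=\lfloor s/2\rfloor$. For $e=0,\ldots,L$, round $e$ has order $e$, level $s-2e$, and $8^{L-e}$ batches. Its cardinality is $3\cdot4^e$ in case (a) and $3\cdot2^s$ in case (b). It is built once all earlier rounds are complete, and is linked to all of them.

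This time all old batches are available for every link, including those assigned in earlier rounds. Round $e-d$ has exactly $8^d\cdot8^{L-e}$ batches, so Subclaim~\ref{sub.link} applies. Neither \eqref{eq.degree} nor Subclaim~\ref{sub.weight} is affected by the reuse of a batch in different rounds. There are fewer than $2\cdot8^L$ batches, each with $2^s$ sets of at most $3\cdot2^s$ strings. Since $6\cdot2^{7s/2}\leq2^{4s}$, we can take all strings of length $4s$.

Every round has weight $2^s$, and $(L+1)2^s\geq s2^{s-1}\geq2^{m+6}$. By Subclaim~\ref{sub.weight}, some round $e$ is built but never becomes complete. One of its sets $X$ therefore has $ID(X|z)>m$.

Let $x\in X$. By \eqref{eq.degree}, the position of $X$ among the sets of round $e$ containing $x$ can be written with exactly $s-2e+1$ bits. The length of $x$ reveals $s$, and the length of this description then reveals $e$. Hence
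\[
C(X|x,z)\leq s-2e+O(1).
\]
In case (a) this gives $S(X|z)\leq E(X|z)+\log|X|\leq s+O(1)$.

In case (b), fewer than $3\cdot4^e$ members of $X$ are not private, and together they contribute $O(2^s)$ to the sum defining $S(X|z)$. A private string $x$ lies in no other built set, so $C(X|x,z)=O(1)$. The at most $3\cdot2^s$ private strings thus also contribute $O(2^s)$. Therefore $S(X|z)\leq s+O(1)$.
\end{pf}

\begin{corollary}
The bound of Theorem~\ref{theo.length}(i) is attained up to an additive constant for infinitely many $X$, both with $z=\epsilon$ and with $z=|X|$. The maximum in Corollary~\ref{cor.unknown} is attained up to an additive constant by strings of length at most $4s$.
\end{corollary}

\begin{pf}
For the first statement use case (a) with $z=\epsilon$ and case (b) with $z=3\cdot2^s$. For the second use case (a) with $s$ decreased by a suitable constant.
\end{pf}

\end{document}
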